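# Anything Goes in Federated Line Search: Universality without Interpolation

Claude

*Autonomous unpublished manuscript*

## Abstract

In the federated algorithms FedSLS and FedExpSLS, each client chooses its learning rate by Armijo line search. Their convergence theory assumes that the clients share a minimizer. We ask which dynamics they can have when this assumption fails, and show that **all dynamics occur**. Every $C^2$ map on a ball of $\mathbb R^d$ is *exactly* one communication round of either algorithm on $d+1$ smooth, strongly convex clients. This holds for any number of local steps, and with one local step $d+1$ cannot be lowered.

For $d\ge2$, least-squares clients already let FedSLS approximate every continuous map. With one local step and the largest Armijo step, this happens **if and only if** the clients' condition number may exceed $(2+\sqrt{d+1})^2$. With an even number of local steps, the threshold instead tends to $1/(1-c)$ as $d\to\infty$, where $c$ is the Armijo constant. With one backtracking step, any condition number above $1$ suffices. Decaying the server's learning rate does not restore convergence.

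## 1 Introduction

**Federated line search.** In federated learning, $N$ clients with objectives $f_i:\mathbb R^d\to\mathbb R$ cooperate to minimize $f=\frac1N\sum_i f_i$. In each round they take $K$ gradient steps from the server's model, and the server moves along their average update. Geetika, Tyagi and Chatterjee (2024) proposed choosing every local learning rate (LR) by Armijo line search. This gives FedSLS, and adding the server extrapolation of Jhunjhunwala et al. (2023) gives FedExpSLS. They argue that line search controls client heterogeneity. Their convergence theorems, however, assume *client-wise interpolation*: some point is stationary for every $f_i$.

**Without interpolation,** federated averaging (FedAvg) with a constant client LR is well understood. Suppose the clients are $L$-smooth and strongly convex, the client LR is at most $1/L$, and the server LR is at most $1$. Then a round with all clients is a contraction, and the iterates converge linearly to a unique, possibly biased, point. One might expect line search only to change the bias, since each client still decreases a strongly convex function at every step.

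We therefore ask: *which dynamical systems can a round of federated line search be?* Our contributions are as follows.

1. **Exact universality.** With $d+1$ smooth, strongly convex clients, a round of FedSLS or FedExpSLS can equal any $C^2$ map on a ball (Theorem 1). The hyperparameters may be fixed in advance. For $K=1$ the number of clients is optimal (Proposition 1).
2. **Sharp thresholds for least squares.** Rigid copies of a single quadratic let FedSLS approximate any continuous map. We find the critical condition number exactly for $K=1$, and its high-dimensional limit for even $K$ (Theorem 2).
3. **Decaying server LRs do not help.** Non-convergence persists from an open set of initial models, with full or partial participation (Theorem 3).

A toy example shows the mechanism. Take $K=1$, $c=1/2$, the largest Armijo step in $(0,1]$, and two clients with the same Hessian:
$$f_\pm(w)=\tfrac12(w_1\mp32)^2+8(w_2\mp1)^2 .$$
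FedAvg with client LR $1/16$ converges to the global minimizer $0$. A fixed point of FedSLS must lie on the open segment between the two client minimizers. There both clients select the LR $1/4$, so $0$ is the only fixed point. But the selected LRs vary off the segment. By formula (8) below, the round has Jacobian $I-\eta_gJ_0$ at $0$, where $\eta_g$ is the server LR and
$$J_0=\frac1{20}\begin{pmatrix}11&-192\\3&-16\end{pmatrix}\quad\text{has eigenvalues}\quad\frac{-1\pm i\sqrt{63}}8 .$$
The minimizer is thus repelling for **every** $\eta_g>0$. An orbit can converge only by landing exactly on it.

## 2 Related Work

**Adaptive steps without interpolation.** Vaswani et al. (2019) analyzed stochastic Armijo search under interpolation. Without it, guarantees for line-search and Polyak steps typically confine the iterates to a neighborhood of the optimum. See Mukherjee et al. (2023) for federated Polyak steps, and Zhang et al. (2026) for both rules with momentum. Orvieto et al. (2022) showed that Polyak steps can bias the limit. Such bounds and examples leave open what the iterates can do inside the neighborhood.

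**The dynamics of federated rounds** are the subject of the closest earlier works. Wang et al. (2021) proved convergence to a unique biased point for adaptive client optimizers, *assuming* that the local map is a contraction. Charles and Konečný (2021) showed that constant-step FedAvg on quadratics is gradient descent on a surrogate objective. Charles and Rush (2022) found two *non-convex* clients whose FedAvg field has closed integral curves. We obtain arbitrary dynamics from strongly convex and even quadratic clients. We know of no earlier universality theorem for line search.

**Universality theorems** have a long history elsewhere. Our model is the Sonnenschein–Mantel–Debreu theorem, which says that individually rational consumers can produce essentially any aggregate excess demand. From Debreu (1974) we borrow the plan of splitting a field along prescribed directions and building one convex agent for each. Andrade et al. (2021) proved a universality theorem for learning in matrix games.

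**Our tools** include the convex extension theorem of Azagra and Mudarra (2017), whose finite version is the interpolation theorem of Taylor et al. (2017). The density proof follows the Hahn–Banach and Fourier scheme of Cybenko (1989). The additional difficulty here is that clients can be combined only with positive weights.

## 3 Algorithm and Assumptions

Fix an Armijo constant $c\in(0,1)$, a cap $\eta_{\max}>0$ and an integer $K\ge1$.

**Definition 1 (Armijo step).** At a point $w$ with $g=\nabla f_i(w)$, an LR $\eta\in(0,\eta_{\max}]$ is *feasible* if
$$f_i(w-\eta g)\le f_i(w)-c\eta\|g\|^2. \tag{1}$$
*Maximal search* selects the largest feasible LR. *Backtracking* selects the largest feasible LR among $\eta_{\max},\beta\eta_{\max},\beta^2\eta_{\max},\dots$, for a fixed $\beta\in(0,1)$. We write $T_i(w)=w-\eta g$ for the resulting step.

Geetika et al. analyze maximal search. Backtracking is their client routine with the reset option `opt=1`. Put
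$$\Delta^i(w)=w-T_i^K(w),\qquad \Delta(w)=\frac1N\sum_i\Delta^i(w).$$
With full participation the server iterates the **round map** $\Phi(w)=w-\eta_g\Delta(w)$. In FedSLS, $\eta_g>0$ is a constant. In FedExpSLS, for a fixed $\epsilon>0$,
$$\eta_g=\max\Big\{1,\ \frac{\sum_i\|\Delta^i(w)\|^2}{2N(\|\Delta(w)\|^2+\epsilon)}\Big\}. \tag{2}$$
With partial participation, the server averages over a fresh uniformly random set of $S$ clients in each round.

**Assumption 1.** Each $f_i$ is strongly convex on $\mathbb R^d$ and has a Lipschitz gradient. Clients use exact function values and gradients.

Exact values satisfy the function-accuracy assumption of Geetika et al. We impose neither their interpolation assumption nor their upper bound on the cap.

Multiplying $f_i$ by $\alpha>0$ and dividing the cap by $\alpha$ leaves $T_i$ unchanged. We may therefore design each client for any convenient cap and rescale it afterwards. Throughout, $B$ is the closed unit ball and $\mathrm D$ denotes the Jacobian.

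## 4 Universality Results

### 4.1 Strongly convex clients

**Theorem 1 ($f_i$ are strongly convex).** Let $d\ge1$ and use maximal search. Fix $c$, $K$, $\eta_{\max}$, and either FedSLS with any $\eta_g>0$ or FedExpSLS with any $\epsilon>0$. For every $C^2$ map $F:\mathbb R^d\to\mathbb R^d$ there are $d+1$ clients satisfying Assumption 1 such that
$$\Phi(w)=F(w)\qquad\text{for all }w\in B.$$

The proof is in Appendix A. The clients' condition numbers depend on $F$ and on the hyperparameters.

If $F(B)\subseteq B$, the server's iterates from $B$ are exactly the orbits of $F$. For example, two strongly convex clients on the line can run the chaotic map $w\mapsto1-2w^2$. Periodic orbits also occur, so in general no surrogate objective strictly decreases along the rounds.

**Proposition 1 (number of clients).** Let $K=1$ and $N\le d$. No convex differentiable clients give $\Phi(w)=2w$ on $B$, whatever positive LRs the clients and the server select.

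### 4.2 Least-squares clients

The clients of Theorem 1 are built for the purpose. We now show that linear regression has the same property up to approximation. Let $\mathcal Q_\kappa$ consist of the objectives $\frac12(w-z)^\top A(w-z)$ with $A\succ0$ and $\lambda_{\max}(A)/\lambda_{\min}(A)\le\kappa$.

**Definition 2 (universal class).** The class $\mathcal Q_\kappa$ is *universal* if, for every continuous $F:B\to\mathbb R^d$ and every $\delta>0$, there are finitely many clients in $\mathcal Q_\kappa$ and a constant $\eta_g>0$ for which FedSLS satisfies $\sup_B\|\Phi-F\|<\delta$.

**Theorem 2 ($f_i$ are quadratic).** Let $d\ge2$, and fix $c$ and $\eta_{\max}$.

**(a)** For $K=1$ and maximal search, $\mathcal Q_\kappa$ is universal if and only if
$$\kappa>\big(2+\sqrt{d+1}\big)^2 .$$

**(b)** For even $K$ and either search, $\mathcal Q_\kappa$ is universal if
$$\kappa>\frac{1+\left(\frac d{d-1}\right)^{1/K}}{2(1-c)} .$$
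For maximal search and fixed $K$ and $\kappa<1/(1-c)$, it is not universal once $d$ is large enough.

**(c)** For odd $K$ and backtracking, $\mathcal Q_\kappa$ is universal if $\kappa>\max\{1,c/(1-c)\}$. When $K=1$, every $\kappa>1$ suffices.

**(d)** For odd $K$ and maximal search, $\mathcal Q_\kappa$ is universal for all large enough $\kappa$.

The class $\mathcal Q_1$ gives affine round maps, so (c) is sharp when $K=1$ or $c\le1/2$. By (a) and (b), a second local step lowers the high-dimensional threshold from about $d$ to $1/(1-c)$. For $K=20$ and $c=0.1$, condition number $1.14$ is enough in every dimension $d\ge2$.

The theorem rests on the following lemma. It says that, for a nondegenerate update field, the sign of the divergence is the only obstruction to universality. Write $\operatorname{curl}U=\mathrm DU-\mathrm DU^\top$, and $U_R(w)=RU(R^\top w)$ for $R\in O(d)$.

**Lemma 1 (density).** Let $d\ge2$. Let $U:\mathbb R^d\to\mathbb R^d$ be Borel, locally bounded and almost everywhere continuous, with $U(sw)=sU(w)$ for $s>0$. Suppose that

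1. $\langle U(w),w\rangle>0$ for $w\ne0$;
2. the distribution $\operatorname{div}U$ is not nonnegative;
3. the distribution $\operatorname{curl}U$ is not constant.

Then every continuous vector field on $B$ is a uniform limit of finite positive combinations of the fields $U_R(\cdot-z)$, with $R\in O(d)$ and $z\in\mathbb R^d$.

Lemma 1 and Theorem 2 are proved in Appendix B.

### 4.3 Partial participation and decaying server LRs

Reducing the server LR makes the iterates follow the field $-\Delta$ more closely. Since this field is arbitrary, they still need not converge.

**Theorem 3.** Let $d\ge2$. There are clients, a constant $C$, and a nonempty open set of initial models with the following property. For every deterministic schedule $\eta_{g,t}\in(0,1]$ with $\sum_t\eta_{g,t}=\infty$, the FedSLS iterates from this set

- have no limit, under full participation;
- have no limit with probability at least $1-C\sum_t\eta_{g,t}^2$, under partial participation.

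The clients can be taken from any universal class $\mathcal Q_\kappa$. With maximal search, one can instead use $d+1$ clients satisfying Assumption 1.

The proof is in Appendix C.

## 5 Conclusion and Discussion

Descent on every client, even on strongly convex objectives, places no restriction on the server's dynamics in a ball. A convergence theorem for federated line search therefore needs a further hypothesis, such as interpolation, a cap small enough to keep the search idle, or a restriction on conditioning.

Several quantitative questions remain open. We proved that $d+1$ clients are necessary only for $K=1$, and Theorem 2 gives no bound on the number of clients. For $K\ge2$ we have not determined the maximal-search threshold at fixed $d$. Below a threshold we show only that universality fails, not that FedSLS converges.

# Appendix

## A Proofs for Strongly Convex Clients

Each client will travel a long way in a nearly constant direction. We shape its objective near the endpoint so that the last line search stops where we wish. The long displacements then cancel in the average.

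### A.1 Prescribing values and gradients

A *datum* is a triple $P=(x,g,\phi)$ consisting of a point, a gradient and a value. The *gap* between two data is
$$\mathcal D(P,P')=\phi'-\phi-\langle g,x'-x\rangle .$$
We use Theorem 1.3 of Azagra and Mudarra (2017): if an arbitrary family of data satisfies $\mathcal D(P,P')\ge\|g-g'\|^2/(2M)$ for some $M>0$ and all pairs, then a convex function on $\mathbb R^d$ with Lipschitz gradient interpolates it.

**Lemma 2.** Suppose that for some $\delta\in(0,1]$ all pairs in a family of data satisfy
$$\mathcal D(P,P')\ge\delta\big(\|x-x'\|^2+\|g-g'\|^2\big). \tag{3}$$
Then a strongly convex function with Lipschitz gradient interpolates the family.

*Proof.* Replace each datum by $(x,\,g-\delta x,\,\phi-\frac\delta2\|x\|^2)$. Each gap drops by $\frac\delta2\|x-x'\|^2$, so it remains at least $\frac\delta4\|(g-\delta x)-(g'-\delta x')\|^2$. Interpolate the new data by the cited theorem and add $\frac\delta2\|\cdot\|^2$. ∎

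### A.2 One client

**Lemma 3.** There is $\ell\ge1$, depending only on $c$ and $K$, with the following property. Let $u$ be a unit vector, and let $p$ be a $C^2$ function with
$$\nabla^2p\prec0\quad\text{and}\quad1+\partial_up\ne0\qquad\text{on }B. \tag{4}$$
There are maps $e(\tau,w)$ and $\zeta(\tau,w)$, of class $C^\infty$ near $\{0\}\times B$, with $e(0,\cdot)=u$ and $\zeta(0,\cdot)=0$, for which the following holds. If $p_\tau\to p$ in $C^2(B)$ as $\tau\downarrow0$, then for every small $\tau>0$ some client satisfying Assumption 1 has, under maximal search,
$$T^K(w)-w=\frac{\ell u}\tau+p_\tau(w)\,e(\tau,w)+\zeta(\tau,w)\qquad(w\in B).$$

*Proof.* We design the client for the cap $2/\tau$.

**Constants.** Fix $1/c>\gamma_0>\dots>\gamma_{K-1}=1$. For $k\le K-2$ put $l_k=2\gamma_k$ and $s_k=(\gamma_k+\gamma_{k+1})/2$. Put $l_{K-1}=1$, $s_{K-1}=c$ and $\ell=\sum_kl_k$. Define centers and heights by $o_0=0$, $b_0=0$ and
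$$o_{k+1}=o_k+l_ku/\tau,\qquad b_{k+1}=b_k-s_kl_k/\tau .$$
Let $a=0$ if $1+\partial_up<0$ on $B$, and $a=2(1-c)/c$ otherwise. Then $\lambda:=ca+c-1$ is nonzero and has the sign of $1+\partial_up$.

**The first $K$ pieces.** For $0\le k\le K-1$, prescribe on $E_k=o_k+B$ the values and gradients of $o_k+v\mapsto b_k+q_k(v)$, where
$$q_k(v)=-\gamma_k\langle u,v\rangle+\frac{\tau^2}2\|v\|^2+\mathbf 1_{\{k=K-1\}}\,\frac{a\tau}2\langle u,v\rangle^2 .$$
For $k\le K-2$, a step with LR $2/\tau$ sends $o_k+v$ to $o_{k+1}+(1-2\tau)v$. After $K-1$ such steps, $w\in B$ has moved to $o_{K-1}+rw$, where $r=(1-2\tau)^{K-1}$. The gradient there is
$$g=-(1-a\tau r\langle u,w\rangle)u+\tau^2rw .$$
Put $e=-g/\|g\|$. Then
$$e=u+O(\tau^2),\qquad \|g\|=1-a\tau\langle u,w\rangle+O(\tau^2),$$
where each remainder is $\tau^2$ times a $C^\infty$ function of $(\tau,w)$. Hence $\zeta=(r-1)w+(e-u)/\tau$ is $C^\infty$ and vanishes at $\tau=0$.

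**The last piece.** We want the last step to have length $1/\tau+p_\tau(w)$. It then ends at $o_K+\Psi_\tau(w)$. Condition (1) holds with equality if the value there is $b_K+H_\tau(w)$, where
$$\Psi_\tau=w+p_\tau e+\zeta,\qquad H_\tau=q_{K-1}(rw)+\frac{c(1-\|g\|)}\tau-cp_\tau\|g\| .$$
As $\tau\downarrow0$, these converge in $C^2(B)$ to
$$\Psi=w+pu,\qquad H=(ca-1)\langle u,w\rangle-cp .$$
Since $\det\mathrm D\Psi=1+\partial_up\ne0$, for small $\tau$ we can define $G_\tau=(\mathrm D\Psi_\tau)^{-\top}\nabla H_\tau$. On $E_K=o_K+\Psi_\tau(B)$ prescribe the data
$$P_w=\big(o_K+\Psi_\tau(w),\ G_\tau(w),\ b_K+H_\tau(w)\big),\qquad w\in B.$$
The maps $G_\tau$ converge in $C^1(B)$ to the solution $G$ of $G+\langle u,G\rangle\nabla p=(ca-1)u-c\nabla p$. Taking the inner product with $u$ gives, for some constant $m>0$,
$$c+\langle u,G\rangle=\frac\lambda{1+\partial_up}\ge m\qquad\text{on }B. \tag{5}$$

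**Gaps within a piece.** On $E_k$ with $k<K$, inequality (3) holds for some $\delta>0$ because $q_k$ is a strongly convex quadratic.

For $E_K$, fix $w\in B$ and consider
$$w'\mapsto H_\tau(w')-\langle G_\tau(w),\Psi_\tau(w')\rangle .$$
Its gradient vanishes at $w'=w$, and its increment from $w$ to $w'$ equals $\mathcal D(P_w,P_{w'})$. Uniformly in $(w,w')\in B\times B$, its Hessian tends to
$$-\big(c+\langle u,G(w)\rangle\big)\nabla^2p(w'),$$
which is uniformly positive definite by (4) and (5). Since $B$ is convex, $\mathcal D(P_w,P_{w'})\ge m'\|w-w'\|^2$ for some $m'>0$ and all small $\tau$. The maps $\Psi_\tau$ and $G_\tau$ are Lipschitz, so (3) follows.

**Gaps between pieces.** On $E_k$, points are $o_k+O(1)$, values are $b_k+O(1)$ and gradients are $O(1)$, uniformly as $\tau\downarrow0$. Take a datum $P$ on $E_j$ and a datum $P'$ on $E_k$. Let $-\gamma$ be the $u$-component of the gradient of $P$. Then
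$$\mathcal D(P,P')=O(1)+\frac1\tau\begin{cases}\sum_{n=j}^{k-1}l_n(\gamma-s_n),&k>j,\\[3pt]\sum_{n=k}^{j-1}l_n(s_n-\gamma),&k<j.\end{cases}$$
Here $\gamma=\gamma_j+o(1)$ if $j<K$. If $j=K$, then $\gamma\le c-m+o(1)$ by (5). Because
$$\gamma_0>s_0>\gamma_1>\dots>\gamma_{K-1}>s_{K-1}=c>c-m,$$
all these gaps exceed $1$ for small $\tau$. For fixed $\tau$ the data are bounded, so (3) holds for the whole family with some $\delta>0$. Lemma 2 now supplies the client's objective $f_i$.

**The line search takes the intended steps.** For $k\le K-2$, the step with LR $2/\tau$ lowers $f_i$ by $2\gamma_ks_k/\tau+O(1)$. Condition (1) requires a decrease of $2c\gamma_k^2/\tau+O(1)$. Since $s_k>1>c\gamma_k$, the cap is accepted.

The last step starts at $x=o_{K-1}+rw$. The function $\eta\mapsto f_i(x-\eta g)-f_i(x)+c\eta\|g\|^2$ is strictly convex. It vanishes at $0$ and, by construction, at $(1/\tau+p_\tau)/\|g\|\in(0,2/\tau)$. The latter is therefore the largest feasible LR. Thus $T^K(w)=o_K+\Psi_\tau(w)$, and $o_K=\ell u/\tau$. ∎

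### A.3 Proof of Theorem 1

Let $N=d+1$, and let $u_0,\dots,u_d$ be the unit vertices of a regular simplex centered at $0$. Then
$$\sum_iu_i=0,\qquad\frac1N\sum_iu_iu_i^\top=\frac Id,\qquad\langle u_0,u_i\rangle\ne0\ \text{ for all }i .$$
Put $V(w)=F(w)-w$. Let $V_0=V/\eta_g$ for FedSLS and $V_0=0$ for FedExpSLS. Define
$$p_i(w)=d\langle u_i,V_0(w)\rangle-C_1\|w\|^2+C_2\langle u_0,w\rangle .$$
Choose first $C_1$ and then $C_2$ so large that (4) holds for every pair $(u_i,p_i)$. Let $e_i$ and $\zeta_i$ be given by Lemma 3. For $y\in\mathbb R^d$ put
$$X_i(\tau,w,y)=\big(p_i(w)+\langle u_i,y\rangle\big)e_i(\tau,w)+\zeta_i(\tau,w),$$
$$X=\frac1N\sum_iX_i,\qquad Q=\frac1N\sum_i\|\ell u_i+\tau X_i\|^2 .$$
At $\tau=0$ we have $X=V_0+y/d$ and $Q=\ell^2$. Consider the following equation for $y$:
$$X=\frac V{\eta_g}\quad\text{(FedSLS)},\qquad X=\frac{2\tau^2(\|X\|^2+\epsilon)}Q\,V\quad\text{(FedExpSLS)}. \tag{6}$$
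In both cases it reduces to $y/d=0$ at $\tau=0$. By the implicit function theorem and compactness of $B$, it has a $C^2$ solution $y(\tau,w)$ near $\{0\}\times B$ with $y(0,\cdot)=0$. Hence $p_{i,\tau}:=p_i+\langle u_i,y(\tau,\cdot)\rangle$ tends to $p_i$ in $C^2(B)$.

For small $\tau$, Lemma 3 gives clients with $-\Delta^i=\ell u_i/\tau+X_i$ on $B$. Since $\sum_iu_i=0$, we get $-\Delta=X$. For FedSLS, (6) gives $\Phi=w+\eta_gX=F$.

For FedExpSLS, the ratio in (2) equals $Q/\big(2\tau^2(\|X\|^2+\epsilon)\big)$. It exceeds $1$ on $B$ for small $\tau$, so it is the selected server LR. Again (6) gives $\Phi=F$. ∎

### A.4 Proof of Proposition 1

If $\Phi(0)=0$, a positive combination of the $N\le d$ vectors $\nabla f_i(0)$ vanishes. They therefore span a proper subspace. Let $v$ be a unit vector orthogonal to it. By convexity, $\langle\nabla f_i(v),v\rangle\ge\langle\nabla f_i(0),v\rangle=0$ for all $i$. Hence $\langle\Phi(v),v\rangle\le1$, and $\Phi(v)\ne2v$. ∎

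## B Proofs for Least-Squares Clients

### B.1 Proof of Lemma 1

The field $U$ is locally Riemann integrable. So for $0\le\varphi\in C_c^\infty$, the convolution $U_R*\varphi$ is a uniform limit on $B$ of its Riemann sums, which are combinations of the required kind. It suffices to show that the closed convex cone generated by these convolutions is all of $C(B;\mathbb R^d)$.

Suppose it is not. By the Hahn–Banach and Riesz theorems, some nonzero vector measure on $B$ pairs nonnegatively with the whole cone. Mollifying this measure gives a nonzero $\psi\in C_c^\infty(\mathbb R^d;\mathbb R^d)$ with
$$\Pi(R,z):=\int\langle U_R(w-z),\psi(w)\rangle\,dw\ge0\qquad\text{for all }R,z .$$
The substitution $w=z+Rv$ shows that $\Pi$ is continuous. We first prove that $\Pi\equiv0$, and then that $\psi=0$.

**Averaging over rotations.** The Haar average $\int U_R\,dR$ is homogeneous and $O(d)$-equivariant. It therefore equals $\alpha w$ for a constant $\alpha$, and $\alpha>0$ by hypothesis 1. Thus
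$$0\le\int\Pi(R,z)\,dR=\alpha\int\langle w-z,\psi(w)\rangle\,dw\qquad\text{for all }z. \tag{7}$$
This forces $\int\psi=0$ and $\mu:=\int\langle w,\psi(w)\rangle\,dw\ge0$.

**Magnifying a point of negative divergence.** By hypothesis 2, there is $0\le\varphi\in C_c^\infty$ such that $W=U*\varphi$ has $\operatorname{div}W(0)<0$. By homogeneity, for $s>0$,
$$sRW(R^\top w/s)=\int U_R(w-sRz)\,\varphi(z)\,dz ,$$
so this field pairs nonnegatively with $\psi$. Since $\int\psi=0$, we may subtract the constant $sRW(0)$. Letting $s\to\infty$ then gives
$$\int\langle R\,\mathrm DW(0)R^\top w,\psi(w)\rangle\,dw\ge0 .$$
Averaging over $R$ yields $\mu\operatorname{div}W(0)/d\ge0$. Hence $\mu=0$, and the averages in (7) vanish. As $\Pi$ is continuous and nonnegative, $\Pi\equiv0$.

**Fourier transform.** The rotational average of $\operatorname{div}U$ is $\alpha d>0$. By hypothesis 2, $\operatorname{div}U$ is therefore not constant.

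Replace $U$ by $\int\chi(R)U_R\,dR$, where $\chi$ is a $C^\infty$ probability density on $O(d)$. The new field is homogeneous, is $C^\infty$ off the origin, and still has $\Pi\equiv0$. It tends to the old field in distributions as $\chi$ concentrates at the identity. We can thus keep its divergence and curl nonconstant.

A homogeneous distribution that is $C^\infty$ off the origin has a Fourier transform with the same two properties (Hörmander 1990, Theorems 7.1.16 and 7.1.18). Transforming $\Pi(R,\cdot)=0$ gives, with the bilinear dot product,
$$\big(R\,\widehat U(R^\top\xi)\big)\cdot\widehat\psi(-\xi)=0\qquad(\xi\ne0,\ R\in O(d)).$$
Fix $\xi\ne0$, and let $Z$ be the complex span of the vectors $R\,\widehat U(R^\top\xi)$. We claim that $Z=\mathbb C^d$.

If $\xi'\cdot\widehat U(\xi')$ vanished for all $\xi'\ne0$, then $\operatorname{div}U$ would be a polynomial. Being homogeneous of degree zero, it would be constant. So, by homogeneity and rotation, $Z$ contains a vector with nonzero component along $\xi$. The same argument for the curl shows that $Z$ contains a vector $v$ not parallel to $\xi$.

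The space $Z$ is invariant under orthogonal maps that fix $\xi$. For every real unit vector $n\perp\xi$ it therefore contains
$$v-(I-2nn^\top)v=2(n\cdot v)n .$$
The vectors $n$ with $n\cdot v\ne0$ span $\xi^\perp$, which proves the claim. Hence $\widehat\psi$ vanishes off the origin, so $\psi=0$, a contradiction. ∎

### B.2 The Armijo step on a quadratic

Consider the client $\frac12w^\top Aw$ with cap $h$, and put $\theta=2(1-c)\in(0,2)$. For $w\ne0$ let
$$g=Aw,\qquad n=g/\|g\|,\qquad r(w)=n^\top An .$$
Condition (1) is equivalent to $\eta\le\theta/r$, so maximal search selects $\eta=\min\{h,\theta/r\}$. Where the cap is selected, $\mathrm DT=I-hA$. Where $\eta=\theta/r$, the identity $\nabla r=2A(A-rI)n/\|g\|$ gives
$$\mathrm DT=I-\eta A+\frac{2\eta}r\,n\big(A(A-rI)n\big)^\top . \tag{8}$$

For either search, $U=\mathrm{id}-T^K$ is homogeneous of degree one and semialgebraic, hence almost everywhere continuous. For maximal search it is Lipschitz. By Cauchy–Schwarz,
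$$\eta\le\theta\frac{\|g\|^2}{g^\top Ag}\le\theta\frac{\langle g,w\rangle}{\|g\|^2}.$$
Since $\theta<2$, this gives $\|Tw\|<\|w\|$. Thus $U$ is locally bounded and satisfies hypothesis 1 of Lemma 1.

The field $U_R(\cdot-z)$ is the update of the client with Hessian $RAR^\top$ and minimizer $z$. A combination of such fields with positive rational weights has the form $\eta_g\Delta$, because clients may be repeated. **So $\mathcal Q_\kappa$ is universal as soon as one of its members, with some cap $h$, satisfies hypotheses 2 and 3.** Indeed, we then apply Lemma 1 to the field $w-F(w)$.

### B.3 Proof of Theorem 2: universality

Write $w=(x,y)\in\mathbb R^{d-m}\times\mathbb R^m$ with $1\le m\le d-1$, and take $A=\operatorname{diag}(I,\kappa I)$. With $\rho(w)=\kappa\|y\|/\|x\|$,
$$r=\frac{1+\kappa\rho^2}{1+\rho^2},\qquad\frac{dr}{d\log\rho}=\frac{2(r-1)(\kappa-r)}{\kappa-1}.$$
Choose $r_0\in(1,\kappa)$, let $\rho_0$ be the corresponding value of $\rho$, and take the cap $h=\theta/r_0$. The cap is then feasible exactly when $\rho\le\rho_0$. Put
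$$a=1-h,\qquad b=1-h\kappa,\qquad M=I-hA=\operatorname{diag}(aI,bI).$$
If $K\ge2$ we will arrange that $0<|a|<|b|$. Then $M$ multiplies $\rho$ by $|b/a|>1$.

Consider the cone $\Sigma=\{w:\rho(M^{K-1}w)=\rho_0\}$. Near a nonzero point of $\Sigma$, the first $K-1$ steps use the cap. Hence, locally,
$$T^Kw=M^Kw+\sigma(w)Y(w),\qquad Y(w)=AM^{K-1}w,$$
where $h-\sigma$ is the last LR. On the inner side of $\Sigma$, where $\rho$ is smaller, $\sigma=0$. On the outer side,
$$\sigma=h-\frac\theta{r(M^{K-1}w)}\quad\text{(maximal search)},\qquad\sigma=(1-\beta)h\quad\text{(backtracking)}.$$
For maximal search, $\nabla\sigma$ has a nonzero outer limit that is normal to $\Sigma$. For backtracking, $\nabla\sigma$ is a positive multiple of the outward normal times surface measure.

**Curl.** On the inner side, $\operatorname{curl}T^K=0$. Across $\Sigma$ it acquires the term $Y\nabla\sigma^\top-\nabla\sigma\,Y^\top$, which is nonzero unless $Y$ is normal to $\Sigma$. Since $w$ is tangent to $\Sigma$, hypothesis 3 holds if $\langle Y,w\rangle\ne0$ on $\Sigma$.

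For odd $K$ this inner product is positive. For even $K$ it equals
$$a^{K-1}\|x\|^2\big(1+\kappa^{-1}\rho_0^2(a/b)^{K-1}\big),$$
which is nonzero whenever $\rho_0\le1$.

**Divergence.** Hypothesis 2 says that $\operatorname{div}T^K\le d$ fails. The derivative of $\log\rho$ along $Y$ is $\omega=\kappa b^{K-1}-a^{K-1}$. On the inner side,
$$\operatorname{div}T^K=(d-m)a^K+mb^K. \tag{9}$$
For maximal search, the outer limit of $\operatorname{div}T^K$ at $\Sigma$ is
$$(d-m)a^K+mb^K+\frac{2h(r_0-1)(\kappa-r_0)}{r_0(\kappa-1)}\,\omega. \tag{10}$$
For backtracking, $\operatorname{div}T^K$ is locally a bounded function plus a surface measure on $\Sigma$ with the sign of $\omega$.

It remains to choose the parameters.

**(a)** Take $m=1$ and $r_0=\sqrt\kappa$. For $K=1$, expression (10) equals
$$d+h\big[(\sqrt\kappa-2)^2-(d+1)\big],$$
which exceeds $d$ when $\kappa>(2+\sqrt{d+1})^2$.

**(b)** Take $m=d-1$ and let $r_0\downarrow1$. Then $\rho_0\to0$, and $|b|\to\theta\kappa-1>(d/(d-1))^{1/K}$. For $r_0$ close to $1$ we have $0<|a|<1<|b|$, and (9) exceeds $d$ because $K$ is even. This argument covers both searches.

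**(c)** Take $m=1$. For $K=1$, any $r_0$ gives $\omega=\kappa-1>0$. For odd $K\ge3$, the condition $\kappa>c/(1-c)$ means $\theta(1+\kappa)>2$. For $r_0$ close to $1$ we thus have $h(1+\kappa)>2$ and $h\ne1$. These give $0<|a|<|b|$, and hence $\omega>0$. In both cases $\operatorname{div}T^K$ has a positive singular part.

**(d)** Take $m=1$ and $r_0=3$, so that $0<a<1$. As $\kappa\to\infty$ we have $|b|\to\infty$, and (10) is asymptotic to $h\kappa b^{K-1}/3$. This tends to $+\infty$ because $K$ is odd. ∎

### B.4 Proof of Theorem 2: non-universality

Use maximal search, and suppose that every client in $\mathcal Q_\kappa$ has $\operatorname{div}T^K\le d$ almost everywhere. Then $\Delta$ is Lipschitz with nonnegative divergence, so $\int_{\partial B}\langle\Delta(w),w\rangle\ge0$. Some unit vector $w$ therefore has $\langle\Phi(w),w\rangle\le1$. This gives $\sup_B\|\Phi(w)-2w\|\ge1$ for every $\eta_g>0$, so the class is not universal.

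We verify the divergence bound in the two cases. Normalize $A$ to have extreme eigenvalues $1$ and $\kappa'\le\kappa$. By semialgebraicity, near almost every point each of the $K$ steps is throughout of one type: it uses the cap, it uses $\theta/r$, or it starts at the minimizer. In the last case $\mathrm DT^K=0$.

**(a)** A capped step has $\operatorname{tr}\mathrm DT<d$. For an uncapped step, $(A-I)(\kappa'I-A)\succeq0$ gives
$$n^\top A^2n-r^2\le(r-1)(\kappa'-r)\le r(\sqrt{\kappa'}-1)^2 .$$
Also $\operatorname{tr}A\ge d-1+\kappa'$. By (8),
$$\operatorname{tr}\mathrm DT\le d+\eta\big[2(\sqrt{\kappa'}-1)^2-(d-1+\kappa')\big]=d+\eta\big[(\sqrt{\kappa'}-2)^2-(d+1)\big].$$
This is at most $d$ for $1\le\kappa'\le(2+\sqrt{d+1})^2$.

**(b)** Here $\theta\kappa<2$, so $q:=\max\{|1-\theta/\kappa|,|1-\theta\kappa|\}<1$. The Jacobian of step $k$ is $M_k+E_k$, where $M_k=I-\eta_kA$ has norm at most $1$. For a capped step, $E_k=0$. For an uncapped step, $\|M_k\|\le q$, and by (8) the matrix $E_k$ has rank at most one and norm at most $2\theta\kappa^2\le4\kappa$.

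If all steps are capped, then $\operatorname{tr}\mathrm DT^K\le d$. Otherwise $\|M_K\cdots M_1\|\le q$. By telescoping, $\mathrm DT^K-M_K\cdots M_1$ is a sum of $K$ matrices of rank at most one, the $j$-th of norm at most $4\kappa(1+4\kappa)^{j-1}$. Therefore
$$\operatorname{tr}\mathrm DT^K\le qd+(1+4\kappa)^K ,$$
which is at most $d$ once $d\ge(1+4\kappa)^K/(1-q)$. ∎

## C Proof of Theorem 3

**The field.** Let $\Gamma$ be the circle of radius $1/2$ about $0$ in the first coordinate plane, and let $\pi$ be the nearest-point projection onto it. Put $Jw=(-w_2,w_1,0,\dots,0)$ and $\Omega=\{w:\operatorname{dist}(w,\Gamma)\le1/4\}$. Choose a $C^\infty$ field $V$ on $\mathbb R^d$ with
$$V(w)=\pi(w)-w+Jw\qquad\text{near }\Omega .$$
Since $Jw\perp\pi(w)-w$, we have $\|V\|\ge\|Jw\|\ge1/4$ on $\Omega$.

Theorem 1 or Definition 2 gives clients and a number $\Lambda\ge4$ with $\|\Lambda\Delta+V\|<1/32$ on $B$. In the least-squares case we ensure $\Lambda\ge4$ by adding clients $\frac\varepsilon2\|w\|^2$ with $\varepsilon$ tiny, and increasing $\Lambda$ in proportion to $N$. Put $s_t=\eta_{g,t}/\Lambda\le1/4$, and let $w_0\in\Omega$.

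**Invariance.** Let $v\in\Omega$, $0<s\le1/4$ and $\|e\|\le1/16$, and put $v'=v+s(V(v)+e)$. Then
$$v'-\exp(sJ)\pi(v)=\big((1-s)I+sJ\big)(v-\pi(v))+\big(I+sJ-\exp(sJ)\big)\pi(v)+se .$$
The norm of the right side is at most $\frac14(1-s+s^2)+\frac{s^2}4+\frac s{16}\le\frac14$. Since $\exp(sJ)\pi(v)\in\Gamma$, we get $v'\in\Omega$.

**Sampling noise.** Let $\Delta_t$ be the average update of the sampled clients. The process
$$Z_t=\sum_{j<t}\eta_{g,j}\big(\Delta(w_j)-\Delta_j\big)\mathbf 1_{\{w_j\in B\}}$$
is a martingale whose $j$-th increment is bounded by a constant times $\eta_{g,j}$. Choose $\delta\in(0,1/4)$ so that $V$ varies by at most $1/32$ over distances $\delta$ in $B$.

Under full participation, $Z_t=0$. Under partial participation we may assume $\sum_t\eta_{g,t}^2<\infty$, since otherwise the claim is empty. Doob's inequality and martingale convergence then show that, with probability at least $1-C\sum_t\eta_{g,t}^2$, the sequence $Z_t$ converges and satisfies $\sup_t\|Z_t\|\le\delta$. We work on this event.

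**Non-convergence.** Put $v_t=w_t-Z_t$. If $v_t\in\Omega$, then $w_t\in B$ and
$$v_{t+1}=v_t-\eta_{g,t}\Delta(w_t)=v_t+s_t\big(V(v_t)+e_t\big),\qquad\|e_t\|\le1/16 .$$
By induction, every $v_t$ lies in $\Omega$. Suppose that $v_t\to\bar v$. Then for large $t$ the increment $v_{t+1}-v_t$ has component at least $s_t/8$ in the direction of $V(\bar v)$. This contradicts $\sum_ts_t=\infty$. So $v_t$ has no limit, and since $Z_t$ converges, neither has $w_t$. ∎
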